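# Reweighting the output of MCMC with resampling from the past: sharp thresholds and exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Markov chain restarted at every step from a uniformly chosen point of its own past can produce slowly converging empirical averages. We ask how much of this loss a better estimator can recover. We assume a stationary start and a kernel of norm at most $\rho<1$ on centered $L^2$ functions. We allow any estimator of $\pi(f)$ based on the values of $f$ along the run and on the record of which points were resampled. For reversible kernels, the minimax mean square error is of order $1/n$ if $\rho<1/\sqrt2$, and equals $n^{-2\rho\sqrt{1-\rho^2}+o(1)}$ otherwise. Without reversibility, the threshold is $e^{-1/2}$ and the exponent is $2e\rho^2\log(1/\rho)$. By comparison, the empirical average has threshold $1/2$ and exponent $2(1-\rho)$. For reversible kernels and $\rho>1/2$, we also show that the best deterministic weights have exponent $2\sqrt{\rho(1-\rho)}$, which is attained by explicit Bessel weights.

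**AMS 2000 subject classifications:** Primary 65C40, 60J80, 62C20.

**Keywords and phrases:** Resampling from the past, Pólya urns, random recursive trees, minimax estimation.

## 1. Introduction

Restarting a Markov Chain Monte Carlo (MCMC) sampler from one of its earlier states looks like a cheap way to break up its autocorrelation. Atchadé [2] studied this idea, *resampling from the past* (RFP), and found that it slows the simulation down. When resampling takes place at every step, his bound on the mean square error of the empirical average has the form $n^{-\min(1,2(1-\rho))}$, where $\rho$ is a convergence rate of the underlying kernel.

This slowdown is real. The sampler is a measure-valued Pólya urn [10], and Janson, Mailler and Villemonais [7] show, under drift and spectral conditions, that an isolated eigenvalue $\lambda>1/2$ produces fluctuations of order $n^{-(1-\lambda)}$. But these results are about one estimator. They do not tell us whether the sampler has failed to collect information about $\pi(f)$, or whether the empirical average has failed to use it. In this paper we separate the two effects.

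We consider two kinds of estimators. The first may use the *genealogy* of the run, that is, the record of which point was resampled at each step. For a stationary start and a kernel of $L^2$ norm at most $\rho$, we find the exact minimax exponent over all functions of the genealogy and of the values of $f$. For reversible kernels, the usual rate $1/n$ can be restored beyond the classical threshold $1/2$, for all $\rho<1/\sqrt2$. Above $1/\sqrt2$ no such estimator can restore it, even if the kernel is known. The second kind uses deterministic weights. For reversible kernels these cannot move the threshold, but they turn an exponent proportional to the spectral gap into one proportional to its square root.

The closest earlier work comes from network sampling. Rohe [13] identified a critical threshold for averages of tree-indexed Markov chains. Roch and Rohe [12] then showed that, for a fixed finite reversible chain on the complete binary tree, generalized least squares with known covariance has variance $O(1/n)$, whatever the spectral gap. Our lower bound shows that nothing of this kind holds for RFP on general state spaces. A related phase transition, for a scalar Ornstein–Uhlenbeck process observed at the leaves of a tree, is studied in [1]. To our knowledge, the thresholds $1/\sqrt2$ and $e^{-1/2}$ and the three optimal exponents found here are new.

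Several of our tools are borrowed. These are the continuous-time embedding of urns [3], polynomial damping of a spectral interval as in Chebyshev acceleration [4], and the use of complex analysis for minimax lower bounds, as in [11]. Combining an obstacle problem with Hörmander's estimate is standard in the theory of Coulomb gases [5].

Section 2 treats estimators that use the genealogy and Section 3 treats deterministic weights. The proofs are in Sections 5 and 6.

## 2. Estimators that use the genealogy

### 2.1. The setting and the algorithm

Let $P$ be a transition kernel on $(\mathcal X,\mathcal B)$ with invariant distribution $\pi$, and let $X_1\sim\pi$. For $k\ge2$, draw $U_k$ uniformly from $\{1,\dots,k-1\}$, independently of the past, and then draw $X_k\sim P(X_{U_k},\cdot)$. This is the sampler of [2, Theorem 2.1(2)], started in stationarity.

The edges $(U_k,k)$, $k\le n$, form a labelled tree $\mathcal T_n$ with root $1$, and we write $|k|$ for the depth of $k$. Given $\mathcal T_n$, each $X_k$ has law $\pi$. We write $\|\cdot\|$ for the norm of $L^2(\pi)$, and $\bar f=f-\pi(f)$. Fix $\rho\in(0,1)$.

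**Assumption (A):** *$\|\bar f\|\le1$, and $\|Pg\|\le\rho\|g\|$ for all $g\in L^2(\pi)$ with $\pi(g)=0$.*

Let $\mathcal G_\rho$ be the class of all $(P,\pi,f)$ satisfying (A), on any state space. Let $\mathcal R_\rho$ be the subclass where $P$ is reversible. We put $\Sigma=\{z\in\mathbb C:|z|\le\rho\}$ when working with $\mathcal G_\rho$, and $\Sigma=[-\rho,\rho]$ when working with $\mathcal R_\rho$. By von Neumann's inequality in the first case and the spectral theorem in the second,

$$\|q(P)\bar f\|\le\max_\Sigma|q|\qquad\text{for every real polynomial }q.\tag{1}$$

An *estimator* is any measurable function $\hat\mu$ of $\mathcal T_n$ and $f(X_1),\dots,f(X_n)$. The minimax risk over a class $\mathcal C$ is

$$R_n(\mathcal C)=\inf_{\hat\mu}\ \sup_{(P,\pi,f)\in\mathcal C}\mathbb E\big[(\hat\mu-\pi(f))^2\big].$$

Our upper bounds come from the following procedure. Its inputs are specified in Section 5.

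**Algorithm 2.1.** *Block weights*

*Let lengths $s_1,\dots,s_J>0$ with sum $L$, real polynomials $p_1,\dots,p_J$ with $p_j(1)=1$, and integers $K,M\geq1$ with $2MKe^L\le n$ be given.*

**(i)** *Call $1,\dots,MK$ founders, and give them birth time $0$. For $MK\le k\le n$, let $k+1$ be born an independent exponential time of rate $k$ after $k$. Cut $(0,L]$ into consecutive blocks $J,J-1,\dots,1$, where block $j$ has length $s_j$.*

**(ii)** *For each $v\le n$ born by time $L$, follow the line $v,U_v,U_{U_v},\dots$ until it meets a founder. Let $k_j(v)$ be the number of indices on this line born in block $j$. Put*

$$w_v=\prod_{j=1}^J\phi_j(k_j(v)),\qquad \phi_j(k)=p_j^{(k)}(0)/s_j^k.$$

**(iii)** *Split the founders into $M$ groups of size $K$. Put $N_l(g)=K^{-1}\sum w_vg(X_v)$, the sum being over those $v$ whose founder is in group $l$.*

**(iv)** *If $n+1$ is born after time $L$ and $N_l(1)\ge1/2$ for some $l$, return $N_l(f)/N_l(1)$ for the first such $l$. Otherwise return $f(X_1)$.*

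Averaging the output over the artificial birth times does not increase the mean square error. The result is a *weighted average*, by which we mean an estimator $\sum_kw_kf(X_k)$ whose weights sum to one and depend only on $\mathcal T_n$.

### 2.2. A toy example

Suppose that $P\bar f=\lambda\bar f$ and $\|\bar f\|=1$, with $1/2<\lambda<1$. The empirical average then has mean square error of order $n^{-2(1-\lambda)}$. On the other hand, the variables $f(X_k)-\lambda f(X_{U_k})$ are uncorrelated, with mean $(1-\lambda)\pi(f)$ and variance $1-\lambda^2$. Therefore

$$\frac1{n-1}\sum_{k=2}^n\frac{f(X_k)-\lambda f(X_{U_k})}{1-\lambda}$$

has mean square error $\frac{1+\lambda}{(1-\lambda)(n-1)}$. This is essentially the least squares estimator of [12]. A single known eigenvalue is thus harmless. The difficulty is to cancel a whole interval of eigenvalues without amplifying the noise.

### 2.3. Theoretical discussion

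Define a threshold $\rho_*$ and, for $\rho\ge\rho_*$, an exponent $\gamma$ by

$$
\begin{aligned}
&\rho_*=1/\sqrt2, &&\gamma=2\rho\sqrt{1-\rho^2} &&\text{for }\mathcal R_\rho,\\
&\rho_*=e^{-1/2}, &&\gamma=2e\rho^2\log(1/\rho) &&\text{for }\mathcal G_\rho.
\end{aligned}
$$

In both cases $\gamma=1$ at $\rho_*$, and $\gamma<1$ above it. Throughout, $c$ and $C$ are positive constants that depend only on $\rho$ and on fixed tuning parameters.

**Theorem 2.1.** *Let $\mathcal C$ be $\mathcal R_\rho$ or $\mathcal G_\rho$, with the corresponding $\rho_*$ and $\gamma$.*

1. *If $\rho<\rho_*$, then $1/n\le R_n(\mathcal C)\le C/n$.*
2. *If $\rho\ge\rho_*$, then $c\,n^{-\gamma}\le R_n(\mathcal C)\le n^{-\gamma+o(1)}$. The lower bound already holds for one fixed kernel and a family of functions $f_0+\mu$, $\mu\in\mathbb R$.*
3. *The upper bounds are attained by weighted averages, with nonnegative weights in the case of $\mathcal G_\rho$. Conversely, if $\rho>e^{-1/2}$, every weighted average with nonnegative weights has worst-case risk at least $c\,n^{-2e\rho^2\log(1/\rho)}$, even over $\mathcal R_\rho$.*

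*Proof.* See Section 5. □

The constant $1/\sqrt2$ has a geometric origin. Weights define a polynomial $h(z)=\sum_kw_kz^{|k|}$ with $h(1)=1$. To forget the root, $h$ must be small on $[-\rho,\rho]$. To keep the weights small, $h$ must grow no faster than about $n^{|z|^2/2}$ times the target error. The two constraints interact inside Bernoulli's lemniscate $|z^2-\rho^2|=\rho^2$, whose right tip is at $\sqrt2\rho$. The rate $1/n$ is lost when the lemniscate encloses the point $1$.

**Remark 2.1.** The upper bounds use (A) only through (1). They therefore extend to the general sampler of [2], with inter-resampling time $m$ and a $\pi$-invariant kernel $T$ applied after each resampling. Take no burn-in and a stationary start, and assume that $\bar P=m^{-1}\sum_{k=0}^{m-1}TP^k$ belongs to the class in place of $P$.

Indeed, the successive runs of length $m$ form a sampler as in Section 2.1 on $\mathcal X^m$. Its kernel $\tilde P$ picks a coordinate at random, applies $T$, and then applies $P$ repeatedly. If $\tilde g$ denotes the average of $g$ over a run, then $\tilde P\tilde g=\widetilde{\bar Pg}$ and $\|\tilde g\|\le\|g\|$, which gives (1). We do not claim that the resulting exponents are optimal for $m>1$.

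## 3. Deterministic weights

### 3.1. The estimator

Suppose now that only the sequence $f(X_1),\dots,f(X_n)$ has been stored. Let $R_n^{\rm det}$ be the minimax risk over $\mathcal R_\rho$ among estimators $\sum_kw_kf(X_k)$ with deterministic weights summing to one. With $J_0$ the Bessel function of order zero, put

$$\omega_k=\frac1{\sqrt k}\,J_0\Big(\big(\rho-\tfrac12\big)\sqrt{\log^2n-\log^2k}\Big),\qquad 1\le k\le n.\tag{2}$$

**Theorem 3.1.** *Let $1/2<\rho<1$. For all large $n$,*

$$\frac{c}{\log n}\,n^{-2\sqrt{\rho(1-\rho)}}\le R_n^{\rm det}\le C(\log n)^3\,n^{-2\sqrt{\rho(1-\rho)}}.$$

*The upper bound is attained by $w_k=\omega_k/\sum_j\omega_j$.*

*Proof.* See Section 6. □

### 3.2. Discussion of the method

The weights (2) oscillate in $\log k$. In effect, the early part of the run is used to extrapolate the slow drift of the urn. They come from the same Fourier pair as the Kaiser window of signal processing [8]. Table 1 compares the exponents.

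| Estimators | Class | Threshold | Exponent above it | $\rho=0.7$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|---|
| Empirical average | either | $1/2$ | $2(1-\rho)$ | 0.60 | 0.20 | 0.02 |
| Deterministic weights | $\mathcal R_\rho$ | $1/2$ | $2\sqrt{\rho(1-\rho)}$ | 0.92 | 0.60 | 0.20 |
| All | $\mathcal G_\rho$ | $e^{-1/2}$ | $2e\rho^2\log(1/\rho)$ | 0.95 | 0.46 | 0.05 |
| All | $\mathcal R_\rho$ | $1/\sqrt2$ | $2\rho\sqrt{1-\rho^2}$ | 1 | 0.78 | 0.28 |

TABLE 1. *Exponent of $1/n$ in the worst-case mean square error.*

The last row is the second with $\rho$ replaced by $\rho^2$. For reversible kernels, access to the genealogy is thus worth exactly as much as squaring the contraction coefficient.

## 4. Conclusion

Part of the loss caused by resampling from the past is due to the estimator, and part is due to the sampler. Below $\rho_*$, the whole loss of rate can be undone by reweighting. Above $\rho_*$, the exponent can be improved but not brought back to one.

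Our estimators need an upper bound on $\rho$, and we have not tried to optimize their constants. The lower bounds do not cover methods that use the states themselves, such as control variates. The optimal exponents for $m>1$, and the size of the factor $n^{o(1)}$ in Theorem 2.1, remain open.

## 5. Proof of Theorem 2.1

Put $Z_n(z)=\sum_{k\le n}z^{|k|}$ and $H=\sum_{k<n}1/k\le1+\log n$. Since $\mathbb E[Z_{k+1}(z)\mid\mathcal T_k]=(1+z/k)Z_k(z)$,

$$\mathbb E Z_n(z)=\Pi_n(z):=\prod_{k=1}^{n-1}\Big(1+\frac zk\Big),\qquad \Pi_n(x)\le e^{xH}\quad(x\ge0).\tag{3}$$

### 5.1. Lower bounds

Suppose that, given $\mathcal T_n$, the data have law $N(\mu\mathbf 1,\Lambda)$, with $\Lambda$ invertible and free of $\mu=\pi(f)$. Put

$$\mathcal I=\mathbf 1'\Lambda^{-1}\mathbf 1=\sup_{w\ne0}\frac{(\sum_k w_k)^2}{w'\Lambda w}.$$

Under the prior $\mu\sim N(0,\tau^2)$, the posterior variance is $(\mathcal I+\tau^{-2})^{-1}$. Applying Jensen's inequality and letting $\tau\to\infty$, we see that every estimator has worst-case risk at least $1/\mathbb E[\mathcal I]$.

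Independent standard normal sampling gives the bound $1/n$ for every $\rho$. So assume $\rho>\rho_*$. We construct a chain with $\mathbb E[\mathcal I]\le Cn^\gamma$.

Let $S$ be the shift on $\ell^2(\mathbb Z)$. Take $A=\rho S$ for $\mathcal G_\rho$, and $A=\rho(S+S^*)/2$ for $\mathcal R_\rho$. A state is a pair $(\xi,\eta)\in\mathbb R^{\mathbb Z}\times\mathbb R$, and under $\pi$ all coordinates are independent standard normals. A transition replaces $\xi$ by $A\xi+\varepsilon$, where $\varepsilon$ is centered Gaussian with covariance $I-AA^*$, and redraws $\eta$ independently. Put $f=\mu+(\xi_0+\eta)/\sqrt2$.

This kernel preserves $\pi$, and it is reversible when $A=A^*$. The maximal correlation between two jointly Gaussian families equals their maximal linear correlation [9]. For two consecutive states this is the operator norm of $A$, which is $\rho$. Hence (A) holds.

Fix $\mathcal T_n$ and $w\in\mathbb R^n$, and let $h(z)=\sum_kw_kz^{|k|}$. The conditional mean of $\sum_kw_k\xi_0(X_k)$ given $X_1$ is $(h(A)\xi(X_1))_0$. Its variance is $\int|h|^2d\nu$, where $\nu$ is the spectral measure of $A$ at the $0$-th basis vector. With $\Theta$ a uniform angle, $\nu$ is the law of $\rho e^{i\Theta}$ for $\mathcal G_\rho$, and of $\rho\cos\Theta$ for $\mathcal R_\rho$. Adding the contribution of $\eta$ gives

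$$V(w):=2\,w'\Lambda w\ \ge\ |w|^2+\int|h|^2d\nu.\tag{4}$$

It suffices to find a function $\Xi$ of $\mathcal T_n$ with $\mathbb E[\Xi]\le Cn^\gamma$ such that $h(1)^2\le\Xi\,V(w)$ for all $w$.

*The reversible class.* Let $\Delta=\{\zeta:|\zeta|<\rho,\ \operatorname{Re}\zeta>0\}$ and $z(\zeta)=\sqrt{\rho^2+\zeta^2}$, with the principal branch. The function

$$G(\zeta)=h(z(\zeta))\,e^{-H\rho\zeta}$$

is holomorphic in $\Delta$ and continuous on its closure. Since $\rho>1/\sqrt2$, the point $\zeta_0=\sqrt{1-\rho^2}$ lies in $\Delta$, and $z(\zeta_0)=1$. Cauchy's formula and the Cauchy–Schwarz inequality give

$$h(1)^2e^{-\gamma H}=|G(\zeta_0)|^2\le C\int_{\partial\Delta}|G|^2\,|d\zeta|.$$

On the diameter, write $\zeta=i\rho\sin\theta$ with $\cos\theta\ge0$. Then $|G|=|h(\rho\cos\theta)|$, so the diameter contributes at most $C\int|h|^2d\nu$.

On the arc $\zeta=\rho e^{i\theta}$, we have $|z|^2=2\rho^2\cos\theta=2\rho\operatorname{Re}\zeta$. By Cauchy–Schwarz again,

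$$|G|^2\le|w|^2\,Z_n(|z|^2)\,e^{-H|z|^2}.$$

By (4), we may therefore take

$$\Xi=Ce^{\gamma H}\Big(1+\int_{\rm arc}Z_n(|z|^2)e^{-H|z|^2}\,|d\zeta|\Big).$$

By (3), the integrand has expectation at most one, so $\mathbb E[\Xi]\le Cn^\gamma$.

*The general class.* Write $h(z)=\sum_jW_jz^j$, so that $\int|h|^2d\nu=\sum_jW_j^2\rho^{2j}$. Put $x=e\rho^2>1$ and $d=xH$. At most $x^{-d}Z_n(x)$ vertices have depth greater than $d$. Hence

$$h(1)^2\le2\Big(\sum_{j\le d}W_j\Big)^2+2\Big(\sum_{|k|>d}w_k\Big)^2\le2V(w)\Big[\frac{\rho^{-2d}}{1-\rho^2}+x^{-d}Z_n(x)\Big].\tag{5}$$

Since $x^{-d}e^{xH}=\rho^{-2d}=e^{\gamma H}$, the bracket has expectation at most $Cn^\gamma$.

*Nonnegative weights.* Take the reversible chain with $A=\rho I$, for which $\nu=\delta_\rho$. If $w\ge0$, then $h(\rho)^2\ge\sum_jW_j^2\rho^{2j}$, so (5) still holds. A weighted average has $h(1)=1$ and risk $\mathbb E[V(w)]/2$. Jensen's inequality now gives the last assertion of the theorem. □

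### 5.2. The polynomials

For $s>0$, let $\|\cdot\|_s$ be the $L^2$ norm for the probability measure on $\mathbb C$ with density proportional to $e^{-s|z|^2}$. For an entire function $F=\sum_kF_kz^k$,

$$\|F\|_s^2=\sum_k|F_k|^2\,k!/s^k.$$

**Lemma 5.1.** *For all large $s$ there is a real polynomial $p$ of degree at most $6s$, with $p(1)=1$, such that $\alpha=\|p\|_s^2$ and $\beta=\max_\Sigma|p|^2$ satisfy the following.*

1. *If $\rho<\rho_*$, then $\alpha\le e^{-s}(1+e^{-cs})$ and $\beta\le e^{-(1+c)s}$.*
2. *If $\rho\ge\rho_*$, then $\max(\alpha,\beta)\le e^{-\gamma s+o(s)}$.*

*For $\mathcal G_\rho$, the coefficients of $p$ are nonnegative.*

*Proof.* It is enough to find an entire function $F$ with these properties, apart from the degree. Indeed, deleting the terms of degree above $6s$ does not increase $\|F\|_s$. On the closed unit disc, it changes $F$ by at most

$$\|F\|_s\Big(\sum_{k>6s}s^k/k!\Big)^{1/2}\le\|F\|_s\,e^{(e-6)s/2}\le e^{-s}\|F\|_s.$$

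After renormalizing at $1$, the bounds persist, with a smaller $c$. When $\Sigma$ is an interval, we may also allow complex coefficients, since taking their real parts increases neither $\alpha$ nor $\beta$.

*The general class.* If $\rho\ge e^{-1/2}$, take $F=z^k$ with $k=\lceil e\rho^2s\rceil$. Then $\beta=\rho^{2k}\le e^{-\gamma s}$, and Stirling's formula gives $\alpha=k!/s^k=\rho^{2k}e^{o(s)}$.

If $\rho<e^{-1/2}$, choose $\delta>0$ with $\rho^{2(1-\delta)}<1/e$. Let $Y$ be Poisson with mean $s$, and take $F(z)=\mathbb E[z^Y\mid Y\ge(1-\delta)s]$. Then $\beta\le\rho^{2(1-\delta)s}$ and $\alpha=e^{-s}/\Pr(Y\ge(1-\delta)s)$. This probability tends to one exponentially fast.

*The reversible class.* Put $\varphi_0(z)=2\rho\,|\operatorname{Re}\sqrt{z^2-\rho^2}|$. This function is continuous, grows linearly, and vanishes on $\Sigma$. It is subharmonic: away from $\pm\rho$ it is locally the absolute value of a harmonic function, and at $\pm\rho$ it attains its minimum. Expanding $|\zeta^2+\rho^2|^2$ with $\zeta^2=z^2-\rho^2$ gives

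$$|z|^4=\varphi_0(z)^2+\big(|z^2-\rho^2|-\rho^2\big)^2.\tag{6}$$

Thus $\varphi_0\le|z|^2$, with equality on the boundary of $\Omega=\{z:|z^2-\rho^2|<\rho^2\}$.

Suppose first that $\rho\ge1/\sqrt2$. The entire function $F(z)=\cosh\big(s\rho\sqrt{z^2-\rho^2}\big)$ satisfies $|F|^2\le e^{s\varphi_0}$. Hence $|F|\le1$ on $\Sigma$. For $s\ge1$, (6) also gives

$$\|F\|_s^2\le Cs\int e^{-(|z|^2-\varphi_0)}\le Cs.$$

Here and below, integrals over the plane are with respect to area. Since $F(1)^2\ge e^{\gamma s}/4$, the function $F/F(1)$ is as required.

Suppose now that $\rho<1/\sqrt2$. Define

$$\varphi=\varphi_0\ \text{ on }\Omega,\qquad\varphi=|z|^2-(|z|-2)_+^2\ \text{ off }\Omega.$$

The second expression is convex, and $\overline\Omega\subset\{|z|\le\sqrt2\rho\}$. Near $\partial\Omega$ we have $\varphi\ge\varphi_0$, with equality on $\partial\Omega$. The sub-mean inequality therefore holds on $\partial\Omega$ as well, and $\varphi$ is continuous and subharmonic on $\mathbb C$.

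Let $r=(1-\sqrt2\rho)/3$. Choose a smooth $\chi:\mathbb C\to[0,1]$ that equals $1$ on $D=\{|z-1|<r\}$ and vanishes for $|z-1|\ge2r$. On the support of $\chi$ we have $\varphi=|z|^2$. Put $e_s(z)=e^{s(z-1)}$, and note that

$$|e_s(z)|^2e^{-s|z|^2}=e^{-s}e^{-s|z-1|^2}.\tag{7}$$

We use Hörmander's theorem [6, Theorem 4.4.2] in the following form. If $\psi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\psi}<\infty$, then $\bar\partial u=g$ has a solution with

$$\int|u|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\psi}.$$

Apply it with $\psi=s\varphi$ and $g=e_s\bar\partial\chi$. Since $g$ vanishes on $D$, (7) gives

$$\int|u|^2e^{-s\varphi}(1+|z|^2)^{-2}\le Ce^{-(1+r^2)s}.\tag{8}$$

The function $F=\chi e_s-u$ is entire. We estimate its norm, its value at $1$, and its size on $\Sigma$.

First, $|z|^2-\varphi\ge(|z|-2)_+^2$. So for $s\ge1$, (8) implies $\int|u|^2e^{-s|z|^2}\le Ce^{-(1+r^2)s}$. Together with $\|e_s\|_s=e^{-s/2}$, this gives

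$$\|F\|_s\le e^{-s/2}\big(1+C\sqrt s\,e^{-r^2s/2}\big).$$

Second, $u/e_s$ is holomorphic in $D$. The sub-mean inequality and (7) give

$$|u(1)|^2\int_De^{-s|z-1|^2}\le\int_D|u/e_s|^2e^{-s|z-1|^2}=e^s\int_D|u|^2e^{-s|z|^2}\le Ce^{-r^2s}.$$

Hence $|F(1)-1|\le C\sqrt s\,e^{-r^2s/2}$.

Third, on a fixed neighbourhood of $\Sigma$ we have $\chi=0$ and $\varphi\le r^2/2$. There $F=-u$, so the sub-mean inequality and (8) give $\max_\Sigma|F|^2\le Ce^{-(1+r^2/2)s}$.

Thus $F/F(1)$ is as required. □

### 5.3. Upper bounds

In a *Yule tree*, individuals live forever and give birth at rate one. We give each child a state drawn from $P(x,\cdot)$, where $x$ is the state of its parent. Continue the sampler and the clocks of Algorithm 2.1 beyond $n$. Given the founders' states, their families are then independent Yule trees [3].

Let $p_j$ be the polynomial of Lemma 5.1 for $s=s_j$, with constants $\alpha_j$ and $\beta_j$. Put $q_0=1$ and $q_j=p_1\cdots p_j$. For one founder with state $X\sim\pi$, let $\mathcal N(g)=\sum_vw_vg(X_v)$, summed over its family at time $L$.

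**Lemma 5.2.** *For $g\in L^2(\pi)$, we have $\mathbb E[\mathcal N(g)\mid X]=q_J(P)g(X)$, and*

$$\mathbb E[\mathcal N(g)^2]\le\|g\|^2\prod_{i=1}^J\alpha_i+2\sum_{j=1}^Je^{13s_j}\,\|q_{j-1}(P)g\|^2\prod_{i=j}^J\alpha_i.\tag{9}$$

*Proof.* At time $s$, the size of a Yule tree is geometric with mean $e^s$, so its second moment is at most $2e^{2s}$. The expected number $m_k(s)$ of individuals at depth $k$ satisfies $m_0=1$ and $m_k'=m_{k-1}$. Hence $m_k(s)=s^k/k!$. Summing over the individuals $u$ alive at time $s_j$, we obtain

$$\mathbb E\sum_u\phi_j(|u|)z^{|u|}=p_j(z),\qquad\mathbb E\sum_u\phi_j(|u|)^2=\alpha_j.$$

Also, $\phi_j(k)=0$ for $k>6s_j$. For the remaining $k$, we have $\phi_j(k)^2\le\alpha_jk!/s_j^k\le6^{6s_j}\alpha_j$.

Let $\mathcal N_j$ be the sum $\mathcal N(g)$ for a tree grown only through blocks $j,\dots,1$. Put $\mathcal N_0=g(X)$ and $a_j=\mathbb E[\mathcal N_j^2]$. Splitting at the end of the first block gives

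$$\mathcal N_j=\sum_u\phi_j(|u|)\,\mathcal N_{j-1}^u,$$

where the $\mathcal N_{j-1}^u$ are conditionally independent copies of $\mathcal N_{j-1}$ started from $X_u$. The formula for the mean follows by induction.

Given the tree, each $X_u$ has law $\pi$. So the expected conditional variance of $\mathcal N_j$, given the first block, is at most $\alpha_ja_{j-1}$. By Minkowski's inequality, the second moment of its conditional mean is at most

$$2e^{2s_j}\,6^{6s_j}\alpha_j\,\|q_{j-1}(P)g\|^2.$$

Since $2+6\log6<13$,

$$a_j\le\alpha_j\big(a_{j-1}+2e^{13s_j}\|q_{j-1}(P)g\|^2\big).$$

Iterating gives (9). □

*Proof of the upper bounds.* Put $a=\mathbb E[\mathcal N(\bar f)^2]$ and $b=\mathbb E[\mathcal N(1)^2]$. Conditioning on the founders' states and using (1), we get

$$\mathbb E[N_l(\bar f)^2]\le\frac aK+\|q_J(P)\bar f\|^2\le\frac aK+\prod_j\beta_j.$$

The variables $N_l(1)$ are independent, with mean $1$ and variance at most $b/K$. By Chebyshev's inequality, all of them are below $1/2$ with probability at most $(4b/K)^M$.

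The population at time $L$ is a sum of $MK$ independent geometric variables. It exceeds $n$ with probability $\Pr(\mathrm{Bin}(n,e^{-L})<MK)$. This is at most $e^{-MK/4}$ by Chernoff's bound, because $ne^{-L}\ge2MK$.

Both failure events are independent of $X_1$. The output of Algorithm 2.1 therefore satisfies

$$\mathbb E[(\hat\mu-\pi(f))^2]\le4M\Big(\frac aK+\prod_j\beta_j\Big)+\Big(\frac{4b}K\Big)^M+e^{-MK/4}.\tag{10}$$

Fix a small $\epsilon>0$ and put $M=\lceil3/\epsilon\rceil$. Given a sequence $(s_j)$, take the largest $J$ with $L\le(1-\epsilon)\log n$, and put $K=\lfloor ne^{-L}/(2M)\rfloor$. For large $n$ we then have $K\ge cn^\epsilon$ and $Ke^L\ge cn$. If $b\le n^{o(1)}$, the last two terms of (10) are $O(n^{-2})$.

*Case $\rho<\rho_*$.* Take $s_j=s_0+j$, with $s_0$ large and fixed. Then $J=O(\sqrt{\log n})$ and $L=(1-\epsilon)\log n-O(\sqrt{\log n})$. The product $\prod_j(1+e^{-cs_j})$ is bounded. So (1), (9) and Lemma 5.1 give

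$$a\le Ce^{-L}\Big(1+\sum_{j\ge1}e^{13s_j-c(s_1+\dots+s_{j-1})}\Big)\le Ce^{-L},\qquad b\le CJe^{13s_J}=n^{o(1)}.$$

Moreover $\prod_j\beta_j\le e^{-(1+c)L}$, which is $O(1/n)$ once $\epsilon$ is so small that $(1+c)(1-\epsilon)>1$. Hence (10) is $O(1/n)$.

*Case $\rho\ge\rho_*$.* Let $\epsilon<\gamma$. Take all $s_j$ equal to a fixed $s$ for which $\max(\alpha,\beta)\le e^{-(\gamma-\epsilon)s}$. Then (9) gives $a\le CJe^{-(\gamma-\epsilon)L}$ and $b\le CJ$. Hence (10) is at most

$$C(\log n)\,n^{-(\gamma-\epsilon)(1-\epsilon)}.$$

Since $\epsilon$ is arbitrary, $R_n\le n^{-\gamma+o(1)}$.

Finally, for $\mathcal G_\rho$ all the $\phi_j$ are nonnegative, and so are the weights. □

## 6. Proof of Theorem 3.1

Put $L=\log n$, $\kappa=\rho-1/2$ and $\zeta_1=\sqrt{1/4-\kappa^2}=\sqrt{\rho(1-\rho)}$. Uniformly in $|\lambda|\le\rho$ and $k\ge1$,

$$\Pi_k(\lambda)=\frac{k^\lambda}{\Gamma(1+\lambda)}+O(k^{\lambda-1}),\qquad ck^\lambda\le\Pi_k(\lambda)\le Ck^\lambda.\tag{11}$$

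For real numbers $\omega_1,\dots,\omega_n$, define polynomials by the backward recursion $G_k(z)=\omega_k+z\sum_{j=k+1}^nG_j(z)/(j-1)$. Its solution is

$$G_k(z)=\omega_k+z\sum_{j=k+1}^n\frac{\omega_j}{j-1}\,\frac{\Pi_{j-1}(z)}{\Pi_k(z)}.\tag{12}$$

**Lemma 6.1.** *Under (A),*

$$\|G_1(P)\bar f\|^2\le\mathbb E\Big[\Big(\sum_k\omega_k\bar f(X_k)\Big)^2\Big]\le\sum_k\max_\Sigma|G_k|^2.$$

*Proof.* Put $g_k=G_k(P)\bar f$. The recursion gives

$$\sum_k\omega_k\bar f(X_k)=g_1(X_1)+\sum_{k=2}^n\Big(g_k(X_k)-\frac1{k-1}\sum_{i<k}Pg_k(X_i)\Big).$$

The terms on the right are martingale differences. The $k$-th has second moment at most $\|g_k\|^2$, with equality for $k=1$. Now use (1). □

For $\omega_k\equiv1$ we have $G_k=\Pi_n/\Pi_k$. With (11), this gives the first row of Table 1.

*Proof of the upper bound.* Let $\omega_k$ be as in (2), and put $B(t)=J_0(\kappa\sqrt{L^2-t^2})$. From $|J_0|\le1$ and $|J_0'(y)|\le|y|/2$, we get $|B|\le1$ and $|B'|\le L$ on $[-L,L]$. We use the classical identity

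$$\int_{-L}^Le^{xt}B(t)\,dt=\frac{2\sinh(L\sqrt{x^2-\kappa^2})}{\sqrt{x^2-\kappa^2}}.$$

It follows by averaging $e^{xy_1+i\kappa y_2}$ over the sphere of radius $L$ in $\mathbb R^3$.

For $0\le x\le1/2$, the derivative of $u^{x-1}B(\log u)$ is $O(Lu^{-3/2})$ on $[1,n]$. Also, the part of the integral over $[-L,0]$ is at most $L$ in absolute value. Comparing the sum with the integral, we obtain

$$\Phi(x):=\sum_{j=1}^nj^{x-1}B(\log j)=\frac{2\sinh(L\sqrt{x^2-\kappa^2})}{\sqrt{x^2-\kappa^2}}+O(L).$$

In particular, $\Phi(x)=O(L)$ for $0\le x\le\kappa$, while

$$\sum_k\omega_k=\Phi(1/2)\sim n^{\zeta_1}/\zeta_1.$$

By (11), (12) and $|\omega_j|\le j^{-1/2}$, for $|\lambda|\le\rho$ we have

$$|G_k(\lambda)|\le Ck^{-1/2}+Ck^{-\lambda}\Big|\sum_{j=k+1}^n\omega_jj^{\lambda-1}\Big|.$$

If $\lambda\le1/2$, bounding the terms in absolute value shows that the last sum is $O(Lk^{\lambda-1/2})$. If $1/2<\lambda\le\rho$, the sum equals $\Phi(\lambda-1/2)$ minus the sum over $j\le k$, and is again $O(Lk^{\lambda-1/2})$.

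Thus $\max_\Sigma|G_k|\le CLk^{-1/2}$. By Lemma 6.1, the normalized estimator has risk at most $CL^3n^{-2\zeta_1}$. □

*Proof of the lower bound.* Let $w$ be deterministic weights summing to one, with worst-case risk $R$. Let $G$ be the polynomial $G_1$ of (12) for $\omega=w$. It has degree at most $n-1$, and $G(1)=1$.

Independent sampling gives $|w|^2\le R$. The Gaussian autoregression with coefficient $\lambda$ and $f(x)=x$ gives $G(\lambda)^2\le R$ for $|\lambda|\le\rho$, by Lemma 6.1.

For $\operatorname{Re}\zeta>0$, define

$$z(\zeta)=\frac12+\sqrt{\zeta^2+\kappa^2},\qquad Q(\zeta)=\frac{G(z(\zeta))}{(1+\zeta)\,\Pi_n(1/2+\zeta)}.$$

The function $Q$ is holomorphic, extends continuously to the imaginary axis, and tends to zero at infinity. Let $\zeta=iy$ be a point of that axis.

If $|y|\le\kappa$, then $z(\zeta)\in[1/2,\rho]$. Hence $|Q|^2\le R/\Pi_n(1/2)^2\le CR/n$.

If $|y|>\kappa$, then $\operatorname{Re}z=1/2$ and $|\operatorname{Im}z|\le|y|$. So $|z|\le|1+\zeta|$. Comparing the products factor by factor, for $2\le k\le n$,

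$$\frac{|\Pi_{k-1}(z)|}{|\Pi_n(1/2+\zeta)|}\le\frac{\Pi_{k-1}(1/2)}{\Pi_n(1/2)}\le C\sqrt{k/n}.$$

Then (12) gives $|Q|\le Cn^{-1/2}\sum_k|w_k|k^{-1/2}$. By Cauchy–Schwarz, $|Q|^2\le CRL/n$.

By the maximum principle, $|Q(\zeta_1)|^2\le CRL/n$. On the other hand, $z(\zeta_1)=1$ and $\Pi_n(1/2+\zeta_1)\le Cn^{1/2+\zeta_1}$, so $|Q(\zeta_1)|^2\ge cn^{-1-2\zeta_1}$. Therefore $R\ge cn^{-2\zeta_1}/\log n$. □
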